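# On the number of second-stage problems solved in risk-averse two-stage models with many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expensive operation in a decomposition scheme is a *sweep*, in which the second-stage problem of every scenario is solved. We consider two-stage models with $n$ first-stage variables, $S$ scenarios, a bounded first-stage domain and convex Lipschitz continuous recourse functions. Arbitrary convex risk measures may appear in the objective and in the constraints.

We present a randomized method that finds an $\epsilon$-solution using $O(\sqrt n\,L^8)$ sweeps and $(nL)^{O(1)}$ further second-stage problems. Here $L$ is logarithmic in $n$, $S$, the inverse relative accuracy and the inverse failure probability. Only second-stage problems are counted, and the polynomial has a high degree, so the result concerns models with very many scenarios. At high accuracy, the leading term $S\sqrt n$ is optimal up to logarithmic factors among methods that access the recourse functions through cuts.

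**Keywords.** stochastic programming, risk-averse models, convex risk measures, on-demand accuracy, oracle complexity.

## 1 Introduction

In this paper we ask how many second-stage problems must be solved in order to optimize a risk-averse two-stage model to high accuracy.

Fábián [12] extended the on-demand accuracy approach of Oliveira and Sagastizábal [16] to the constrained level method of Lemaréchal, Nemirovskii and Nesterov [14]. He applied it to the CVaR-constrained model of Ahmed [1] and to the stochastic ordering-constrained model of Dentcheva and Martinez [10]. In that scheme, cuts are stored scenario by scenario, and a sweep is skipped if they already show that the current iterate is poor. The convergence proof gives $O(\epsilon^{-2}\log\frac1\epsilon)$ iterations, each of which may require a sweep. Classical cutting-plane methods need $O(n\log\frac1\epsilon)$ sweeps.

We show that $\sqrt n$ sweeps suffice, up to logarithmic factors, if polynomially many individual second-stage problems may be solved between sweeps. The result covers both models of [12], and it holds for every convex risk measure. The difficulty is that a general risk measure cannot be estimated from a sample of the scenarios. We therefore sample only weighted sums of recourse functions, and we use the sweeps to correct the weights.

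Section 2 formulates the problem. Section 3 reviews known estimates and states ours. Section 4 describes the method and proves the estimate. The Appendix contains the proofs of three geometric lemmas and of the lower bound.

## 2 Risk aversion in two-stage models

### 2.1 Convex risk measures

We identify a random cost with the vector $u\in\mathbb R^S$ of its realizations. A *convex risk measure* is a convex nondecreasing function $\mathcal R:\mathbb R^S\to\mathbb R$ satisfying $\mathcal R(u+t\mathbf 1)=\mathcal R(u)+t$. Such a function is 1-Lipschitz in the maximum norm.

Examples are the expectation, CVaR at any level, and the worst-case expectation over any set of distributions. Another example is the ordering measure
$$\mathcal H(Q)=\min\{\xi\mid Q\preceq_{IC}\widehat Q+\xi\}$$
of [12], where $\preceq_{IC}$ is the increasing convex order and $\widehat Q$ is an integrable benchmark.

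### 2.2 The problem

Let $X\subset\mathbb R^n$ be a known compact convex set of diameter $D$. Let $q_1,\dots,q_S:X\to\mathbb R$ be convex recourse functions, and write $q=(q_1,\dots,q_S)$. Solving the $s$th second-stage problem at $x\in X$ returns a *cut*. This is an affine function $l$ with
$$l\le q_s \text{ on } X,\qquad l(x)=q_s(x),\qquad |\nabla l|\le\Lambda,$$
where $|\cdot|$ is the Euclidean norm. Linear models with relatively complete recourse are of this kind; see [12, Remark 1]. A *sweep at $x$* solves all $S$ problems at $x$. The maximum of the cuts that sweeps have produced for scenario $s$ is the disaggregate model $\widetilde q_s$.

We consider the problem
$$\min\ \varphi(x)=F(x,q(x))\quad\text{such that}\quad x\in X,\quad \psi(x)=G(x,q(x))\le0. \tag{1}$$
The functions $F(x,u)$ and $G(x,u)$ are known, jointly convex, and nondecreasing in $u$. They are $\Lambda$-Lipschitz in $x$, and 1-Lipschitz in $u$ in the maximum norm. A linear first-stage cost plus a convex risk measure has these properties, for a suitable $\Lambda$. Several constraints are merged by taking their maximum.

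We assume that (1) is feasible, and denote its optimum by $\Phi$. An *$\epsilon$-solution* is a point $x\in X$ with $\varphi(x)\le\Phi+\epsilon$ and $\psi(x)\le\epsilon$.

We count second-stage problems only. Computations on known objects are regarded as exact and free, as in [15].

## 3 Efficiency estimates

### 3.1 Known estimates: an overview

We take $\Lambda D=1$ in this overview.

The on-demand accuracy approach was tested by Wolf et al. [21]. Van Ackooij and de Oliveira [19] proved the convergence of constrained level methods with restricted memory and various inexact oracles. For general ambiguity sets, Zhang, Ahmed and Lan [22] and Lan and Zhang [13] need about $1/\epsilon$ iterations, each with a proximal step in every scenario.

Carmon et al. [6] showed that, up to logarithms, $S\epsilon^{-2/3}$ is the right leading term for minimizing the maximum of $S$ functions in high dimension. Carmon and Hausler [5] obtained $\widetilde O(S\epsilon^{-2/3}+\epsilon^{-2})$ for group and $f$-divergence ambiguity sets. These estimates are independent of $n$ but polynomial in $1/\epsilon$.

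At high accuracy, the reference bound is that of cutting-plane methods, $O(Sn\log\frac1\epsilon)$ [2, 15]. Dong et al. [11] improve it for sums whose terms depend on few coordinates. Clarkson's reweighting method [9] treats individual constraints with $O(n\log S)$ sweeps. For general convex risk measures, we know of no earlier bound on the number of sweeps that is sublinear in $n$ and polylogarithmic in $1/\epsilon$.

### 3.2 The new estimate

**Theorem 1** *Let $0<\epsilon\le\Lambda D$ and $0<\eta\le\frac12$, and put $L=\ln\frac{2nS\Lambda D}{\epsilon\eta}$. Under the assumptions of Section 2.2, there is a randomized method that finds an $\epsilon$-solution of (1) with probability at least $1-\eta$. It performs $O(\sqrt n\,L^8)$ sweeps and solves $(nL)^{O(1)}$ further second-stage problems. The implied constants are absolute.*

For the models of [12], the estimate does not depend on the CVaR level, the benchmark or the scenario probabilities.

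The further second-stage problems cannot be omitted altogether. If all the scenarios coincide, then a sweep is a single oracle call, and about $n$ calls are needed at high accuracy [15]. The following complement shows that the leading term is right.

**Proposition 2** *Let $\mathcal R$ be a convex risk measure with $\mathcal R(0)=0$ and $\mathcal R(u)\ge\frac1S\sum_su_s$. Let $\ell=\ln(30Sn)$, and assume $n\ge468\,\ell$ and $\epsilon\le\Lambda D/(Sn)$. Consider a randomized method that accesses the recourse functions only through cuts. Suppose that it finds an $\epsilon$-solution of $\min_X\mathcal R(q(x))$ with probability at least $\frac12$ on every polyhedral instance. Then, in the worst case, it solves more than*
$$\frac S{16}\left\lfloor\sqrt{n/(13\ell)}\right\rfloor$$
*second-stage problems. The same holds for the feasibility problem $\mathcal R(q(x))\le0$.*

With equiprobable scenarios, this applies to every normalized law-invariant convex risk measure, as averaging over permutations shows.

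### 3.3 Origins of the ingredients

Stored cuts and the notion of a substantial iterate come from [12, 16]. Reweighting and sampling go back to [9].

Our iterates are regularized Steiner points. The estimate of their movement adapts an argument of Bubeck et al. [4], and the metric is updated by space dilation in the sense of Shor [18]. The balance that produces the square root is akin to ball-oracle acceleration [6].

The scenario weights use devices from online learning. These are second-order multiplicative updates [8], forecasts [17], a grid of scales [20], and the Widrow–Hoff rule as analysed in [7].

The lower bound combines a hidden chain as in [6] with a wall function as in [3].

## 4 A sampling method with few substantial iterates

### 4.1 Reduction to a feasibility problem

We scale the costs so that $\Lambda D=1$. Then every $q_s$ and every cut varies by at most 1 over $X$, and $\varphi,\psi$ vary by at most 2. From now on we use only these bounds and the Lipschitz property in $u$. Hence we may pass to the affine hull of $X$. By John's theorem, we may also assume that $X$ lies between the Euclidean balls of radii $1/n$ and 1 about the origin.

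We multiply $L$ by a large absolute constant and round it up. Then every fixed power of $nSL/(\epsilon\eta)$ occurring below is less than $e^{L/32}$. The parameters are
$$\Gamma=8nL^2,\quad N=\Gamma^3,\quad\lambda=64\Gamma N,\quad m=2L^2,\quad\rho=\frac1{64m},\quad\rho'=\frac\rho{32},$$
$$J=208L,\quad d=32J\lceil\sqrt n\,\rceil,\quad\theta=\frac{\rho'}{6d},\quad T=\frac{1040L}\theta,\quad\kappa=\frac1T .$$
Note that $T=O(\sqrt nL^4)$.

We perform a sweep at the origin and put $\epsilon'=\epsilon/3$. For a level $\zeta$, define the known compact convex set
$$\mathcal A=\{(x,u)\mid x\in X,\ \|u-q(0)\|_\infty\le1,\ F(x,u)\le\zeta+\epsilon',\ G(x,u)\le\epsilon'\}.$$
Let $X_{\mathcal A}$ be its projection onto the $x$-space.

Assume $\zeta\ge\Phi$ until further notice, and let $x^\star$ solve (1). By convexity, $(y,q(y))\in\mathcal A$ for every $y\in x^\star+\frac{\epsilon'}2(X-x^\star)$. Inside this set we fix, for the analysis only, a cross-polytope $Y$ that contains a ball of radius $\epsilon'/(2n^{3/2})$.

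Our aim is to find $(x,u)\in\mathcal A$ with $q(x)\le u+\epsilon'\mathbf 1$. Such a point satisfies
$$\varphi(x)\le\zeta+2\epsilon',\qquad\psi(x)\le2\epsilon'. \tag{2}$$

### 4.2 Geometric tools

The lemmas of this section are proved in Appendix A.

**Localization.** We maintain a compact convex set $K$ with $Y\subset K\subset X_{\mathcal A}$, and a positive definite matrix $H$. We write $\|x\|=\sqrt{x^THx}$. The dual norm is $\|\cdot\|^*$, and $U$ is the unit ball of $\|\cdot\|$. The *center* of $(K,H)$ is
$$\bar z=\mathbb E\,\mathrm{pr}_K(g),\qquad g\sim\mathcal N(0,H),$$
where $\mathrm{pr}_K$ is the Euclidean projection onto $K$.

A *cloud* consists of points $x_1,\dots,x_N\in X_{\mathcal A}$ with $\|x_i-\mathrm{pr}_K(g_i)\|\le\frac1{100}$, where the $g_i$ are independent copies of $g$. Let $z$ be the mean of the cloud. The cloud is *accurate* if $\|z-\bar z\|\le\frac1{32}$ and
$$\mathbb E\,|a^T(\mathrm{pr}_K(g)-\bar z)|\le\frac1N\sum_i|a^T(x_i-z)|+1\qquad\text{whenever }\|a\|^*=1 .$$

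The cloud is *thin* if $\frac1N\sum_i|a^T(x_i-z)|<1$ for some $a$ with $\|a\|^*=1$. A *dilation* then replaces $H$ by $H+\Gamma^{-2}aa^T$. *Rounding* means drawing clouds, and dilating after each thin one, until a cloud is not thin. The convex hull of that final cloud contains $z+\frac12U$, because $\frac1N\sum_i[a^T(x_i-z)]_+\ge\frac12\|a\|^*$ for every $a$.

**Lemma 3** *If $K$ has $\|\cdot\|$-diameter at most $\Gamma$, then a cloud is accurate with probability at least $1-e^{-L}$.*

*Moreover, start from $(X_{\mathcal A},I)$ and make at most $e^L$ changes. Let each change either shrink $K$ to a compact convex set containing $Y$, or be a dilation based on an accurate thin cloud. Then*

*(i.) $K$ always has $\|\cdot\|$-diameter at most $\Gamma$, and $H\preceq e^{L/4}I$;*

*(ii.) there are at most $nL\Gamma^2$ dilations;*

*(iii.) the displacements of the center, each measured in the norm valid before the change, sum to at most $11nL^3$.*

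**Test points.** The next lemma lets us bound a convex function on a ball from a few of its values.

**Lemma 4** *Let $x_1,\dots,x_N$ have mean $z$ and convex hull $C$. Assume that $\frac1N\sum_i|a^T(x_i-z)|\ge\frac12\|a\|^*$ for every $a$. Then one can draw a random point $\xi\in z+\frac12(C-z)$ such that*

*(i.) $\mathbb Ef(\xi)\le\frac1N\sum_if(x_i)$ for every convex $f$, and in particular $\mathbb E\,\xi=z$;*

*(ii.) $\mathbb P\big(a^T(\xi-z)\ge\|a\|^*/64\big)\ge1/(2L)$ for every $a$.*

**Capping.** Sampling requires bounded functions. Let $r\ge0$ be convex and continuous on $X$, and let $B\subset X$ be compact and convex. We define $r$ *capped on $B$* by
$$\widehat r(x)=\min\{(1-\tau)r(x')+\tau\lambda\mid x=(1-\tau)x'+\tau x'',\ x'\in X,\ x''\in B,\ 0\le\tau\le1\}. \tag{3}$$

**Lemma 5** *The function $\widehat r$ is convex and lower semicontinuous. It satisfies $0\le\widehat r\le r$ on $X$ and $\widehat r\le\lambda$ on $B$. If $x\in B$, $0<\gamma\le1$, and $\widehat r<\gamma\lambda$ on $x+\gamma(B-x)$, then $\widehat r(x)=r(x)$.*

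### 4.3 The method

At each iterate $z$, the master problem allots a budget $u_s$ to every scenario, subject to $(z,u)\in\mathcal A$. We want the average budget to cover the recourse cost at the average iterate.

To this end we open an *account* $j=(s,c)$ for every scenario $s$ and every scale $c\in\{2^{-L},2^{-L+1},\dots,2^L\}$. An account holds a capital $W_j$, a booked value $\alpha_j$ and a slope $a_j$. The capital grows when the booked value exceeds the budget. The analysis will select one scale for each scenario in hindsight.

A run consists of $L$ blocks, each with $T$ substantial iterates. We write $\|\cdot\|_t$, $\|\cdot\|_t^*$ and $U_t$ for the objects belonging to the matrix $H_t$.

**Algorithm 6** *A run at level $\zeta$.*

*6.0 Initialization.*
Let $K=X_{\mathcal A}$ and $H=I$, and perform a rounding. Let the iterate $z$ and the base point $b$ both be the mean of the final cloud.

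*6.1 Opening a block.*
Perform a sweep at $b$. Let $z_0=b$, $H_0=H$, $\delta_0=0$, $\mu_0=1$ and $t=1$.
For each account let $W_j=1$ and $\alpha_j=q_s(b)$, and let $a_j$ be the gradient of the cut at $b$.

*6.2 Forecasts and budgets.*
Let $\delta_t=(1-1/J)\delta_{t-1}+\|z-z_{t-1}\|_{t-1}$ and $\mu_t=1/(1+\delta_t/d)$.
For each $s$, select a stored cut $l_s$ with $l_s(z)=\widetilde q_s(z)$.
Let $P_j$ be the point of the interval $I_j=[\,l_s(z),\ l_s(z)+c/\mu_t\,]$ nearest to $\alpha_j+a_j^T(z-z_{t-1})$.
Find $u$ with $(z,u)\in\mathcal A$ that minimizes $\sum_jW_j'$, where
$$W_j'=W_j\exp\Big(\frac{\mu_t(P_j-u_s)}{12c}\Big).$$
Let $\pi_j=W_j'/\sum_iW_i'$ and $w_s=\sum_c\pi_{(s,c)}\,\mu_t/c$.

*6.3 Adding an aggregate constraint.*
Let $r_j=\frac{\mu_t}c(q_s-l_s)$, and let $\widehat r_j$ be $r_j$ capped on $B=X\cap(z+2\Gamma U)$. On $X_{\mathcal A}$, define
$$\sigma(x)=\max\{w^Tu'\mid(x,u')\in\mathcal A\},\qquad\chi=\sum_sw_sl_s-\sigma+\sum_j\pi_j\widehat r_j .$$
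Draw $6nL\lambda^2T^2$ accounts independently from $\pi$. Let $\chi'$ be $\chi$ with its last sum replaced by the sample average. Replace $K$ by $K\cap\{\chi'\le2\kappa\}$.

*6.4 Stability check.*
Perform a rounding. Let $x_1,\dots,x_N$ be the final cloud, and $z'$ its mean.
If a dilation occurred, or if $\|z'-z\|>\frac18$, then let $z=z'$ and repeat from *6.2*.

*6.5 Substantial iterate.*
Let $z_t=z$, $u^t=u$ and $H_t=H$. Perform a sweep at $z$, obtaining cuts $l_s^z$.
Apply Lemma 4 to the points $\check x_i=z+\frac12(x_i-z')$, and draw independent test points $\xi_1,\dots,\xi_m$. Perform a sweep at each of them, and let
$$v_s=q_s(z)+\frac1m\sum_{k=1}^m(q_s-l_s^z)(\xi_k).$$
Update each account, in this order:
$$\alpha_j=\min\{v_s,\ l_s(z)+c/\mu_t\},\qquad\Delta_j=\alpha_j-P_j,$$
$$W_j=W_j'\Big(1+\frac{\mu_t\Delta_j}{12c}\Big),\qquad a_j\leftarrow a_j+\frac{\mu_t^2\Delta_j}{d^2}H_{t-1}(z_t-z_{t-1}).$$
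Perform one more sweep, at $b+\theta\mu_t(z_t-b)$. Let $z=z'$.
If $t<T$, then increment $t$ and repeat from *6.2*.

*6.6 Closing a block.*
Let $(z^{av},u^{av})$ be the average of the pairs $(z_t,u^t)$, $1\le t\le T$, with weights $\mu_t$. Replace $b$ by $\frac12(b+z^{av})$.
After $L$ blocks return $b$. Otherwise repeat from *6.1*.

Three facts follow directly from the construction. The function $\sigma$ is concave, so $\chi$ and $\chi'$ are convex. The optimality condition in step *6.2* reads
$$w^Tu=\sigma(z). \tag{4}$$
Finally, $v_s\ge q_s(z)\ge l_s(z)$. Hence the new $\alpha_j$ lies in $I_j$, and $|\mu_t\Delta_j|\le c$.

### 4.4 The effort between sweeps

We shall meet several exceptional events of small probability. Each is estimated on the assumption that none has occurred earlier. We add up the probabilities in Section 4.7.

**Proposition 7** *Apart from exceptional events, a run solves $(nL)^{O(1)}$ second-stage problems outside the sweeps. Each cloud satisfies $\chi'\le3\kappa$ for all the constraints added before it. In each step 6.3 we have*
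$$\chi'\le\kappa\ \text{ on }Y,\qquad|\chi'-\chi|\le\kappa\ \text{ on }B^\circ\cap X_{\mathcal A},\qquad\text{where }B^\circ=\{x\mid x+\tfrac18U\subset B\}. \tag{5}$$

**Proof.** *Sampling.* The iterate $z$ is the mean of an accurate cloud, so $Y\subset K\subset B$ by Lemma 3. Each $\widehat r_j$ is convex with values in $[0,\lambda]$ on $B$. Hence it is $8\lambda$-Lipschitz on $B^\circ$.

Take a $\kappa/(32\lambda)$-net of $B^\circ$, together with the vertices of $Y$. These are at most $e^{nL}$ points. By Hoeffding's inequality, the sampling error is at most $\kappa/2$ at all of them, except with probability $e^{-L}$. This gives the second part of (5). The first part follows by convexity, because $\chi(y)\le w^Tq(y)-\sigma(y)\le0$ on $Y$. In particular, $K$ continues to contain $Y$.

*Number of iterates.* There are $LT$ substantial iterates and at most $nL\Gamma^2$ dilations. If an iterate is rejected without a dilation, then the center has moved by more than $\frac18-\frac2{32}=\frac1{16}$. This happens at most $176nL^3$ times. Hence the run ends before the limit of $e^L$ changes in Lemma 3 is reached, and it draws polynomially many clouds.

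*Projections.* By Lemma 3 *(i.)* and Markov's inequality, all the $g_i$ of a cloud satisfy $|g_i|\le e^L$, except with probability $e^{-L}$. For such a vector $g$, we minimize
$$\tfrac12|x|^2-g^Tx+e^{8L}\max\,[\chi'(x)-2\kappa]_+\qquad(x\in X_{\mathcal A})$$
to within $e^{-8L}$. The maximum runs over the constraints added so far.

For each sampled term we introduce the variables $\tau$ and $p=(1-\tau)x'$ of (3). They are subject to $p\in(1-\tau)X$ and $x-p\in\tau B$. The term becomes the perspective function $(1-\tau)r(p/(1-\tau))+\tau\lambda$. We obtain a convex function of polynomially many variables on a known compact convex set, and its range has length $e^{O(L)}$. At a relative interior point, its value and a subgradient cost one second-stage problem per sampled term.

In dimension $k$, the center of gravity method reduces the error to $(1-1/e)^{i/k}$ times the length of the range in $i$ evaluations [2, Theorem 2.1]. Hence the cost is $(nL)^{O(1)}$.

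The resulting point $x$ violates the constraints $\chi'\le2\kappa$ by at most $4e^{-7L}\le\kappa$. Moving it towards a point of $Y$ by the fraction $4e^{-7L}/\kappa$ gives a point of $K$, by (5). That point minimizes $\frac12|x|^2-g^Tx$ over $K$ to within $e^{-5L}$. Strong convexity yields $|x-\mathrm{pr}_K(g)|\le e^{-2L}$, and so $\|x-\mathrm{pr}_K(g)\|\le\frac1{100}$. □

**Observation 8** *In each block, $\mu_t\ge\frac12$ holds for at least $3T/4$ indices $t$. We always have $\mu_t\le2\mu_{t-1}$ and $\mu_t\|z_t-z_{t-1}\|_{t-1}\le d$. Moreover,*
$$\mu_t\le4\mu_\tau\quad\text{and}\quad\mu_t\|z_t-z_\tau\|_\tau\le3d\qquad(0\le\tau<t\le\tau+J). \tag{6}$$

**Proof.** The inequalities follow from $1/\mu_t\ge(1-1/J)/\mu_{t-1}$ and $\mu_t\delta_t\le d$. For the last one we use that the norms increase, so that
$$\|z_t-z_\tau\|_\tau\le\sum_{i=\tau+1}^t\|z_i-z_{i-1}\|_{i-1}\le3\delta_t .$$

The first step $\|z_1-b\|_0$ is at most $e^L$. It contributes at most 1 to $\delta_t$ when $t>JL$. By Lemma 3 and the accuracy of the clouds, the other steps have total length at most $11nL^3+T$. They contribute at most $J$ times this amount to $\sum_t\delta_t$. Hence $\delta_t>d$ holds for at most
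$$JL+2J(11nL^3+T)/d\le T/4$$
indices. □

### 4.5 The total capital remains small

**Proposition 9** *At the end of a block, $W_j\le e^L$ holds for every account, except with probability $2S(2L+1)e^{-L}$.*

**Proof.** Consider a substantial iterate. We condition on everything that precedes the drawing of the test points.

The hull of the cloud contains $z'+\frac12U$ and lies in $B$. We have $\check x_i=\frac12x_i+\frac12(2z-z')$ and $\|z-z'\|\le\frac18$. Hence $\check x_i+\frac18U$ lies in that hull, and Proposition 7 gives $\chi(\check x_i)\le4\kappa$.

Let $\bar r_j=\frac1N\sum_i\widehat r_j(\check x_i)$. The points $\check x_i$ have mean $z$. Averaging over $i$, and using the concavity of $\sigma$ and (4), we obtain
$$\sum_j\pi_j\Big[\frac{\mu_t}c\big(l_s(z)-u_s\big)+\bar r_j\Big]\le4\kappa. \tag{7}$$

We claim that the new booked value satisfies
$$\frac{\mu_t}c\big(\mathbb E\,\alpha_j-l_s(z)\big)\le\bar r_j. \tag{8}$$
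If $\bar r_j\ge1$, this holds because $\alpha_j\in I_j$. Otherwise $\widehat r_j\le N$ on the hull $C$ of the points $\check x_i$. This hull contains $z+\frac14U$, so it contains $\xi+\frac18U$ for every test point $\xi$. Lemma 5, with $\gamma=1/(32\Gamma)$, gives $\widehat r_j(\xi)=r_j(\xi)$. Since $\mathbb E\,\xi=z$, we have $\mathbb E\,\alpha_j\le\mathbb E\,v_s=\mathbb E\,q_s(\xi)$. The left-hand side of (8) is therefore at most $\mathbb E\,\widehat r_j(\xi)\le\bar r_j$.

Let $W_j$ and $W_j^+$ denote the capital before and after the update. From $e^{-x}\ge1-x$ we get
$$W_j^+\le W_j+W_j'\,\frac{\mu_t(\alpha_j-u_s)}{12c}.$$
By (7) and (8), it follows that $\mathbb E\sum_jW_j^+\le\sum_jW_j+\frac\kappa3\sum_jW_j'$. We always have $W_j'\le\frac{12}{11}W_j^+$. Hence
$$(1-\kappa/2)\,\mathbb E\sum_jW_j^+\le\sum_jW_j .$$

Count the capital as zero after an exceptional event. Then the expected total capital at most doubles during a block. It starts from $S(2L+1)$, and Markov's inequality completes the proof. □

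### 4.6 Small capital implies sufficient budgets

We fix a scenario and drop its index. We call $v$ an *upper value of radius $\varrho$ at $z$* if $z+\varrho U\subset X$ and
$$q(z+h)+q(z-h)\le2v\qquad(h\in\varrho U).$$
This property survives dilations.

Let $v$ be such a value, and let $l,l^+,l^-$ be affine minorants of $q$. Then $q(z)\le v$, and the definition immediately gives
$$0\le q-l\le2\big(v-l(z)\big)\quad\text{on }z+\varrho U, \tag{9}$$
$$\big(v-l^+(z)\big)+\big(v-l^-(z)\big)\ge\varrho\,\|\nabla l^+-\nabla l^-\|^*. \tag{10}$$

**Observation 10** *Except with probability $e^{-L}$, the number $v$ computed in step 6.5 is an upper value of radius $\rho$ at $z$.*

**Proof.** Let $x^\circ$ maximize $f=q-l^z$ over $z+\frac1{64}U$, and let $a$ be a subgradient of $f$ at $x^\circ$. By Lemma 4 *(ii.)*, some test point satisfies $a^T(\xi_k-x^\circ)\ge0$, except with probability $(1-\frac1{2L})^m\le e^{-L}$.

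Then $f(x^\circ)\le\sum_kf(\xi_k)$, since $f\ge0$. As $f$ is convex and $f(z)=0$, we get $f\le\frac1m\sum_kf(\xi_k)$ on $z+\rho U$. □

The next statement is the core of the analysis. It is deterministic, so it holds for all cuts simultaneously. We write $v_t$ for the value computed at $z_t$, and $u_t$ for the budget of our scenario.

**Proposition 11** *Let $\beta\le q(0)+2$ be an upper value of radius $\rho'$ at $b$ at the opening of a block. Assume that no exceptional event occurs. Let $l$ be a cut of $q$ at an arbitrary point of $X$, and put*
$$y_0=\beta-l(b),\qquad y_t=v_t-l(z_t).$$
*Let $M$ be the $J$th largest of the numbers $\mu_1y_1,\dots,\mu_Ty_T$. Then*
$$\sum_{t=1}^T\mu_t\big(u_t-l(z_t)\big)\ \ge\ \frac14\sum_{t=1}^T\min\{\mu_ty_t,M\}-\frac T4\big(y_0+2^{-L}\big). \tag{11}$$

**Proof.** All the $y_t$ lie in $[0,4]$. Put $Z=y_0/\theta$.

*The stored cuts are not far below $l$.* Let $\widetilde q_t$ be the model used in step *6.2* at $z_t$. We claim that
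$$\mu_t\big(l(z_t)-\widetilde q_t(z_t)\big)\le5Z+M. \tag{12}$$

Let $l_0$ be the cut at $b$. The function $l_0-l$ is nonnegative at $b$, and by (9) it is at most $2y_0$ on $b+\rho'U_0$. Hence
$$\|\nabla l_0-\nabla l\|_0^*\le2y_0/\rho'=Z/(3d). \tag{13}$$
Together with (6), this proves (12) for $t\le J$.

For $t>J$, choose $\tau\in\{t-J,\dots,t-1\}$ with $\mu_\tau y_\tau\le M$. Let $l'$ be the cut obtained at $x'=b+\theta\mu_\tau(z_\tau-b)$. By (9) and convexity, $q-l\le2(y_0+\theta M)$ on $x'+\rho'U_\tau$. As above,
$$\|\nabla l'-\nabla l\|_\tau^*\le(Z+M)/(3d).$$
The affine function $l'-l$ is nonnegative at $x'$ and at most $y_0$ at $b$. Extrapolation gives $(l'-l)(z_\tau)\ge-Z/\mu_\tau$. Using (6), we obtain $\mu_t(l-l')(z_t)\le4Z+(Z+M)$. This proves (12).

*Selecting an account.* Let $c$ be the smallest power of 2 that is at least $\max\{10Z+2M,2^{-L}\}$. Then $c\le2^L$, so an account with this scale exists. Denote its successive data by $\alpha_t,a_t,P_t,\Delta_t$, and put
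$$\gamma_t=\alpha_t-l(z_t),\qquad\Sigma=\sum_{t=1}^T\mu_t\gamma_t .$$
For $t\ge1$, (12) gives $\mu_t\gamma_t\ge\min\{\mu_ty_t,c/2\}\ge0$. We also have $0\le\gamma_0\le y_0$. In particular,
$$\Sigma\ge\sum_t\min\{\mu_ty_t,M\}\ge JM. \tag{14}$$

*The forecast errors.* Let $h_t=z_t-z_{t-1}$ and $P_t^0=\alpha_{t-1}+a_{t-1}^Th_t$. The forecast $P_t$ is the projection of $P_t^0$ onto an interval containing $\alpha_t$. Hence $\Delta_t(\alpha_t-P_t^0)\ge\Delta_t^2$. Moreover,
$$(a_{t-1}-\nabla l)^Th_t=\gamma_t-\gamma_{t-1}-(\alpha_t-P_t^0).$$

Let $V_t=d^2\big(\|a_t-\nabla l\|_t^*\big)^2$. The dual norms decrease, and we have $\mu_t\|h_t\|_{t-1}\le d$ and $|\mu_t\Delta_t|\le c$. Expanding the slope update therefore gives
$$V_t-V_{t-1}\le2\mu_t^2\Delta_t\,(a_{t-1}-\nabla l)^Th_t+\mu_t^2\Delta_t^2\le2c\,\mu_t(\gamma_t+\gamma_{t-1})-\mu_t^2\Delta_t^2 .$$
We sum over $t$, using $\mu_t\le2\mu_{t-1}$, (13) and $y_0\le Z\le c/10$. The result is
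$$\sum_t\mu_t^2\Delta_t^2\le V_0+2c\,(3\Sigma+y_0)\le c^2+6c\,\Sigma. \tag{15}$$

*The capital.* We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Hence Proposition 9 and (15) give
$$L\ge\ln W\ge\frac1{12c}\sum_t\mu_t(\alpha_t-u_t)-\frac{c^2+6c\,\Sigma}{144c^2}.$$
Substituting $\alpha_t=l(z_t)+\gamma_t$, we find
$$\sum_t\mu_t\big(u_t-l(z_t)\big)\ge\Sigma/2-13Lc .$$
Finally, $c\le20Z+4M+2^{1-L}$. By the choice of $T$ and $J$, and by (14),
$$13Lc\le\frac T4\,y_0+\frac\Sigma4+\frac T4\,2^{-L}.$$
Applying (14) once more yields (11). □

**Corollary 12** *Under the same assumptions, $\beta'=\frac12(\beta+u^{av}+2^{-L})$ is an upper value of radius $\rho'$ at $b'=\frac12(b+z^{av})$, with respect to $H_T$.*

**Proof.** The ball $b'+\rho'U_T$ lies in $X$ by convexity. Observation 8 gives $T/4\le\sum_t\mu_t\le T$. Dividing (11) by this sum, we obtain for every cut $l$
$$\beta'-l(b')\ge\frac1{8T}\sum_t\min\{\mu_ty_t,M\}.$$

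Given $h\in\rho'U_T$, apply this to cuts $l^+$ and $l^-$ taken at $b'+h$ and $b'-h$. At least $3T/4-2J\ge T/2$ indices $t$ satisfy $\mu_t\ge\frac12$, and also $\mu_ty_t\le M$ for both cuts. Using (10) at these indices, we get
$$2\beta'-l^+(b')-l^-(b')\ge\frac\rho{32}\|\nabla l^+-\nabla l^-\|_T^*\ge(\nabla l^+-\nabla l^-)^Th .$$
This says that $q(b'+h)+q(b'-h)\le2\beta'$. □

### 4.7 Proof of Theorem 1

Consider a run with $\zeta\ge\Phi$. The exceptional events have total probability at most $S(nL)^{O(1)}e^{-L}\le\eta/L$. Assume that none occurs.

At the initial base point, $\beta_s=q_s(0)+1$ is an upper value of radius $\rho'$ for every $s$. The update of Corollary 12 preserves $\beta_s\le q_s(0)+1+2^{-L}$. Hence the corollary applies to all $L$ blocks in turn.

Choose $\widehat u$ with $(b,\widehat u)\in\mathcal A$ for the initial base point, and replace it by $\frac12(\widehat u+u^{av})$ after each block. The pair $(b,\widehat u)$ stays in $\mathcal A$. Initially $\beta_s-\widehat u_s\le2$, so at the end
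$$q_s(b)\le\beta_s\le\widehat u_s+3\cdot2^{-L}\le\widehat u_s+\epsilon' .$$
Thus $b$ satisfies (2). The run performs $L(1+T(m+2))=O(\sqrt nL^7)$ sweeps, and Proposition 7 bounds the remaining effort.

We now drop the assumption $\zeta\ge\Phi$. A run is declared unsuccessful if a step is undefined, if it would exceed the above bounds on effort, or if a final sweep shows that (2) fails.

We have $|\Phi-\varphi(0)|\le2$. We perform a run at the upper end of this interval, and then bisect. A successful level becomes the upper end, and an unsuccessful level becomes the lower end. After fewer than $L$ runs, the interval has length at most $\epsilon'$.

With probability at least $1-\eta$, every run with $\zeta\ge\Phi$ succeeds. The lower end then never exceeds $\Phi$. By (2), the point belonging to the final upper end is an $\epsilon$-solution. □

## 5 Conclusion and discussion

The on-demand accuracy scheme of [12] saves sweeps by consulting stored cuts. We have shown that stored cuts, forecasts and sampling together reduce the worst-case number of sweeps to $\sqrt n$, up to logarithmic factors, for all convex risk measures. The sweeps dominate the count once $S$ exceeds a fixed power of $nL$. In the setting of Proposition 2, the total is then optimal up to a power of $L$.

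The result is an oracle estimate. The sampling effort is a polynomial of high degree, and we have not bounded the arithmetic cost of the master computations. The lower bound does not cover methods that read the second-stage data directly. The complexity for a moderate number of scenarios is not determined here.

## Appendix

## A Proofs of the geometric lemmas

### A.1 Proof of Lemma 3

*Accuracy.* For $\|a\|^*=1$, the variable $a^T(\mathrm{pr}_K(g)-\bar z)$ and its absolute value are bounded by $\Gamma$ and are $\Gamma$-Lipschitz in $a$. A $1/(200\Gamma)$-net of the dual sphere has at most $e^{nL}$ points, and $N=8nL^2\Gamma^2$. By Hoeffding's inequality, both sample means are within $1/50$ of their expectations for all $a$, except with probability $e^{-L}$. Adding the projection error $1/100$ gives accuracy.

*A potential.* Let
$$f_K(g)=\max_{x\in K}\big(g^Tx-\tfrac12|x|^2\big),\qquad\Psi=\mathbb Ef_K(g).$$
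The function $f_K$ is convex, and $\nabla f_K=\mathrm{pr}_K$. Initially $\Psi\le\sqrt n$, and shrinking $K$ does not increase $\Psi$. Restricting the maximum to two points gives
$$\Psi\ge\|x-x'\|/\sqrt{2\pi}-\tfrac12\qquad(x,x'\in K). \tag{16}$$

Consider a dilation along $a$, made while the diameter is at most $\Gamma$. Write $g=\gamma a+g'$, where $\gamma=a^TH^{-1}g$ is standard normal and independent of $g'$. Put
$$\omega(\tau)=\mathbb Ef_K(g+\tau a),\qquad k(\tau)=\mathbb E\,a^T\big(\mathrm{pr}_K(\tau a+g')-\bar z\big).$$
Then $|k|\le\Gamma$ and $\omega'(\tau)=a^T\bar z+\mathbb E\,k(\gamma+\tau)$. The cloud is accurate and thin, so $\mathbb E|k(\gamma)|\le2$. Differentiating the normal density gives
$$\omega''(0)=\mathbb E\,\gamma k(\gamma)\le2L+\Gamma\,\mathbb E[\,|\gamma|-L]_+\le2L+1,\qquad|\omega'''|\le\Gamma\,\mathbb E|\gamma^2-1|\le2\Gamma .$$
The new potential is $\mathbb E\,\omega(\gamma/\Gamma)$. By Taylor's formula, it exceeds $\Psi$ by at most $2L/\Gamma^2$.

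*Statements (i.) and (ii.).* Suppose that $i\le nL\Gamma^2$ dilations have been made. By induction $\Psi\le\sqrt n+2nL^2$, so (16) bounds the diameter by $\Gamma$. Since $K$ contains a ball of radius $\epsilon'/(2n^{3/2})$, we get $H\preceq e^{L/4}I$.

Each dilation multiplies $\det H$ by $1+\Gamma^{-2}$. Hence in fact $i\le nL\Gamma^2/2$, and the induction continues. It also follows that the total variation of $\Psi$ is at most $5nL^2$.

*Statement (iii.).* Let $f\ge0$ satisfy $\|\nabla f\|\le\Gamma$. Take any $a$ with $\|a\|^*=1$, and let $\gamma=a^TH^{-1}g$. The Gaussian Poincaré inequality gives $\mathbb Ef^2\le(\mathbb Ef)^2+\Gamma^2$. Integration by parts and the Cauchy–Schwarz inequality then yield
$$a^T\mathbb E\nabla f=\mathbb E\,\gamma f\le L\,\mathbb Ef+\mathbb E\big(f\,[\gamma-L]_+\big)\le2L\,\mathbb Ef+\Gamma e^{-L^2/4}.$$

If $K$ shrinks to $K'$, take $f=f_K-f_{K'}$. For a dilation along $a'$, take $f(g)=\mathbb E_{\gamma'}f_K(g+\gamma'a'/\Gamma)-f_K(g)$, where $\gamma'$ is standard normal. This is nonnegative by convexity.

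In both cases $\mathbb Ef$ is the absolute change in $\Psi$, and $\|\mathbb E\nabla f\|$ is the displacement of the center. Summing gives at most $10nL^3+1$. □

### A.2 Proof of Lemma 4

Let $t_1,\dots,t_N$ be independent and uniform on $(0,1)$, and let $\omega_i=\min\{1,1/(NLt_i)\}$. Then
$$\mathbb E\,\omega_i=\frac{1+\ln(NL)}{NL}\le\frac1{16N}.$$
Put $\xi=z+\frac14\sum_i\omega_i(x_i-z)$ if $\sum_i\omega_i\le2$, and $\xi=z$ otherwise. This point lies in $z+\frac12(C-z)$. It is a convex combination of the $x_i$ with exchangeable weights, which proves *(i.)*.

Let $\|a\|^*=1$ and $p_i=a^T(x_i-z)$. The positive parts and the negative parts of the $p_i$ have the same mean $\nu\ge\frac14$. For indices with $p_i\ge\nu/2$, let $\mathcal E_i$ be the event $\omega_ip_i\ge\nu/2$. Its probability is $2p_i/(NL\nu)$. These probabilities sum to a number between $1/L$ and $2/L$.

Given $\mathcal E_i$, independence and Markov's inequality give the following bounds:

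- $\sum_{k\ne i}\omega_k[-p_k]_+>\nu/4$ has probability at most $\frac14$;
- $\sum_{k\ne i}\omega_k>1$ has probability at most $\frac1{16}$;
- some other $\mathcal E_k$ occurs with probability at most $2/L\le\frac18$.

Excluding these cases leaves disjoint events of total probability at least $1/(2L)$. On each of them, $a^T(\xi-z)\ge\nu/16\ge\frac1{64}$. □

### A.3 Proof of Lemma 5

Take the convex hull of the graph of $r$ and of $B\times\{\lambda\}$. This is a compact set, and adding the upward ray to it gives the epigraph of $\widehat r$. The first assertions follow.

Suppose that an optimal representation of $x$ in (3) has $\tau>0$. Then
$$\widehat r(x)=(1-\tau)r(x')+\tau\lambda\ge(1-\tau)\widehat r(x')+\tau\widehat r(x'')\ge\widehat r(x).$$
Hence $\widehat r(x'')=\lambda$, and $\widehat r$ is affine on $[x,x'']$. It follows that $\widehat r(x+\gamma(x''-x))\ge\gamma\lambda$, contrary to the assumption. Thus $\tau=0$. □

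## B Proof of the lower bound

The notation of this section is local.

**The instance.** Let
$$R=\Big\lfloor\sqrt{n/(13\ell)}\Big\rfloor\ge6,\qquad k=\lceil12\ell R\rceil,\qquad\gamma=1/\sqrt{6R}\le\tfrac16 .$$
Then $Rk\le n$ and $k\gamma^2/2\ge\ell$. Let $X=[-k^{-1/2},k^{-1/2}]^n$. Split the first $Rk$ coordinates of $x$ into blocks $x^1,\dots,x^R\in\mathbb R^k$.

Fix a polytope $\Pi\subset\mathbb R^k$ lying between the balls of radii $\frac12$ and 1 about the origin. For each $h\in\mathbb R^k$, fix a maximizer $p(h)$ of $p^Th$ over $\Pi$.

Draw vectors $v_t\in\{\pm k^{-1/2}\}^k$ and scenarios $s_t$ for $t=1,\dots,R$, all uniformly and independently. Put $y_t=v_t^Tx^t$ and $y_0=1$. Define
$$w_t(x)=\max\{p^Tx^t\mid p\in\Pi,\ p^Tv_t\le\gamma\},\qquad q_0=\max_t\,[w_t-\gamma]_+,$$
$$g_t=(1-y_t)-(1+1/R)(1-y_{t-1}).$$
Let $q_s$ be the maximum of $q_0$ and of those $g_t$ for which $s_t=s$. These are polyhedral functions with $\Lambda=2$.

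The oracle returns a cut of $q_0$, unless one of the $g_t$ belonging to $s$ is strictly larger. In that case it returns the largest such $g_t$. For $w_t$ it uses $p(x^t)$ whenever this vector is admissible. Other ties are broken by a fixed rule.

Other values of $\Lambda$ and $D$ are obtained by scaling. For the present ones, $\epsilon\le4/(S\sqrt{nk})\le1/(6SR)$.

All the $q_s$ are nonnegative, and they vanish at the point with $x^t=v_t$. Hence an $\epsilon$-solution of either problem has $\frac1S\sum_sq_s\le\epsilon$. This gives $q_0\le\epsilon$ and $g_t\le S\epsilon$ for every $t$. By recursion,
$$1-y_R\le(e-1)RS\epsilon<\tfrac12. \tag{17}$$

**What a query reveals.** Call $x$ *generic for $t$* if $p(x^t)^Tv_t\le\gamma$ and $|y_t|\le\gamma|x^t|$. By Hoeffding's inequality, a point independent of $v_t$ fails to be generic with probability at most $3e^{-\ell}$.

At a generic point, $w_t=p(x^t)^Tx^t\ge|x^t|/2$, and so
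$$|y_t|\le2\gamma(q_0+\gamma). \tag{18}$$
If $t\ge2$ and $x$ is generic for both $t-1$ and $t$, then
$$g_t\le-1/R+6\gamma(q_0+\gamma)\le q_0 .$$

Divide the queries into consecutive stages, where stage $t$ ends with its first query to scenario $s_t$. Suppose that a query in stage $t$ is generic for all the indices from $t$ on. Then its answer is determined by the pairs $(v_i,s_i)$ with $i<t$, and by $v_t$ if the query ends the stage.

Consider a simulation that always answers by these rules, as if the query were generic. It agrees with the true run until a query fails to be generic. In the simulation, a query of stage $t$ is independent of $v_t,\dots,v_R$. The answers within the stage, before its last query, do not depend on $s_t$.

**Counting.** Allow $SR/16$ queries, and treat the output as one more query point. A failure of genericity has probability at most $3R(SR/16+1)e^{-\ell}\le\frac18$.

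Each stage ends within $S/8$ queries with probability at most $\frac18$. If all $R$ stages are completed, then at least half of them are this short. By Markov's inequality, that has probability at most $\frac14$.

Hence, with probability at least $\frac58$, the output is generic for $R$. If it were an $\epsilon$-solution, then (18) would give $y_R\le2\gamma(\epsilon+\gamma)<\frac12$, contradicting (17). This proves Proposition 2. □

## References

[1] Ahmed, S. (2006). Convexity and decomposition of mean-risk stochastic programs. *Mathematical Programming* **106**, 433–446.

[2] Bubeck, S. (2015). Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning* **8**, 231–357.

[3] Bubeck, S., Q. Jiang, Y.T. Lee, Y. Li, and A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS 2019*.

[4] Bubeck, S., B. Klartag, Y.T. Lee, Y. Li, and M. Sellke (2020). Chasing nested convex bodies nearly optimally. *SODA 2020*. arXiv:1811.00999.

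[5] Carmon, Y. and D. Hausler (2022). Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225.

[6] Carmon, Y., A. Jambulapati, Y. Jin, and A. Sidford (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.

[7] Cesa-Bianchi, N., P.M. Long, and M.K. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* **7**, 604–619.

[8] Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* **66**, 321–352.

[9] Clarkson, K.L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* **42**, 488–499.

[10] Dentcheva, D. and G. Martinez (2012). Two-stage stochastic optimization problems with stochastic ordering constraints on the recourse. *European Journal of Operational Research* **219**, 1–8.

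[11] Dong, S., H. Jiang, Y.T. Lee, S. Padmanabhan, and G. Ye (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[12] Fábián, C.I. Computational aspects of risk-averse optimization in two-stage stochastic models. *Optimization Online*, first posted August 2012.

[13] Lan, G. and Z. Zhang (2022). Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117.

[14] Lemaréchal, C., A. Nemirovskii, and Yu. Nesterov (1995). New variants of bundle methods. *Mathematical Programming* **69**, 111–147.

[15] Nemirovski, A.S. and D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[16] Oliveira, W. and C. Sagastizábal (2014). Level bundle methods for oracles with on-demand accuracy. *Optimization Methods and Software* **29**, 1180–1209.

[17] Rakhlin, A. and K. Sridharan (2013). Online learning with predictable sequences. *COLT 2013*.

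[18] Shor, N.Z. (1985). *Minimization Methods for Non-Differentiable Functions.* Springer.

[19] van Ackooij, W. and W. de Oliveira (2014). Level bundle methods for constrained convex optimization with various oracles. *Computational Optimization and Applications* **57**, 555–597.

[20] van Erven, T. and W.M. Koolen (2016). MetaGrad: multiple learning rates in online learning. *NIPS 2016*.

[21] Wolf, C., C.I. Fábián, A. Koberstein, and L. Suhl (2014). Applying oracles of on-demand accuracy in two-stage stochastic programming – a computational study. *European Journal of Operational Research* **239**, 437–448.

[22] Zhang, Z., S. Ahmed, and G. Lan (2019). Efficient algorithms for distributionally robust stochastic optimization with discrete scenario support. arXiv:1909.11216.
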